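\documentclass[a4paper,11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\Nlong}{\mathcal N_{\mathrm{long}}}
\newcommand{\EAS}{\textnormal{\textsc{EAS}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\title{An Exact Elliptic Arc-Search Method for Monotone Linear Complementarity Problems and Strongly Polynomial Quadratic Programming with Few Distinct Matrix Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
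Arc-search interior-point methods follow the central path along ellipses. We determine what ellipses can achieve for monotone linear complementarity problems (LCPs), a class that contains convex quadratic programming (QP).
We propose an exact arc-search method (\EAS) that starts near the central path and returns an exact solution. It needs no strict complementarity and uses only arithmetic operations and comparisons.
If some $N$ rational arcs of degree at most $d$ follow the path to its end in the wide neighborhood with parameter $\gamma$, then \EAS{} needs at most $\poly(n,d)\,N\log(2/\gamma)$ iterations. It never needs more than $2^{O(n)}$.
Line segments admit no data-independent bound, and no fixed degree suffices for semidefinite programming.
The key is that a long monomial stretch of the path has only the exponents $0$, $1/2$ and $1$, so that it can be crossed along one ellipse in homogeneous coordinates.
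As an application, for every fixed $k$, separable convex QP with rational data is solvable in strongly polynomial time when the constraint matrix has at most $k$ distinct entries, however large they are. This includes linear programs of that kind and time-invariant linear-quadratic control with constraints in fixed dimension.
\end{abstract}

\section{Introduction}

Arc-search methods replace the straight predictor of an interior-point method by an ellipse
\begin{equation}\label{eq:ellipse}
 W(\alpha)=W-\dot W\sin\alpha+\ddot W(1-\cos\alpha).
\end{equation}
They were introduced for convex quadratic programming (QP) \cite{Yang} and later extended to other problems. Yamashita and Yang \cite{YY} recently placed the ellipse in the homogeneous coordinates of a self-dual embedding for semidefinite programming (SDP). They also observed that multiplying the last term of \eqref{eq:ellipse} by $1.75$ often saves iterations. Their bound $O(n\log(1/\varepsilon))$ does not benefit from this amplification, and line-search methods attain it as well. This leaves open what an ellipse can provably do, and whether curves of higher degree could do more.

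The known advantages of curved steps without strict complementarity are local. For a monotone linear complementarity problem (LCP) with no strictly complementary solution, methods of affine-scaling type cannot converge superlinearly \cite{MW}. Expansions in $\sqrt\mu$ restore fast convergence near the solution \cite{Mizuno,SWM}. Related reparametrizations for SDP are studied in \cite{MST}.

For linear programming (LP) there is a global theory. Tardos \cite{Tardos} and Vavasis and Ye \cite{VY} solve LP exactly in a number of operations that depends only on the constraint matrix. Allamigeon, Dadush, Loho, Natura and V\'egh \cite{ADLNV} gave an interior-point method that is within a polynomial factor of every piecewise linear trajectory in the wide neighborhood. Their method led to new strongly polynomial algorithms \cite{DKNOV1}, and a rounding procedure for it is given in \cite{DKNOV2}. For separable convex QP, Granot and Skorin-Kapov \cite{GS} removed the dependence on the right-hand side and the linear costs, and V\'egh \cite{Vegh} gave a strongly polynomial algorithm for network flows. Cui, Li and Miao \cite{CLM} recently obtained an operation count that is polynomial in the encoding length of the constraint matrix alone. We know of no counterpart of \cite{ADLNV} for QP. Proposition~\ref{prop:limits} shows that a data-independent one cannot be built from line segments.

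We construct such a counterpart from ellipses and call it the exact arc-search method (\EAS). Our results are as follows.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item Given a monotone LCP with $n$ complementary pairs and a point near its central path, \EAS{} returns an exact solution. It spends $O(n^{1.5}\log(2n\rho))$ iterations on any stretch where the path is within a factor $\rho$ of a monomial curve with exponents $0,1/2,1$ (Theorem~\ref{thm:main}). Although the path involves square roots, \EAS{} uses only $+,-,\times,/$ and comparisons, and it controls the lengths of its numbers.
\item If $N$ rational arcs of degree at most $d$ cover the whole remaining path in the wide neighborhood with parameter $\gamma$, then \EAS{} needs $\poly(n,d)\,N\log(2/\gamma)$ iterations (Theorem~\ref{thm:opt}). Higher degrees therefore gain at most a polynomial factor. The count is at most $2^{O(n)}$ for all data (Theorem~\ref{thm:exp}).
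\item A separable convex QP with rational data, whose $m\times n$ constraint matrix has at most $k$ distinct entries, is solved in $(m+n)^{3k+O(1)}$ arithmetic operations. For fixed $k$ the algorithm is strongly polynomial (Theorem~\ref{thm:param}). No starting point is required. The entries may more generally be integer polynomials of moderate degree and size in $k$ arbitrary numbers.
\end{enumerate}
The bounds of \cite{Tardos,VY,CLM} grow with the size or the conditioning of the matrix entries, and the bound in (iii) does not. We have not found (iii) in the literature even for LP. In that special case, our count of monomial stretches could also be combined with \cite{ADLNV,DKNOV2}. The number of stretches can be exponential for general LP \cite{ABGJ}, so we make no claim about Smale's ninth problem.

Section~\ref{sec:frame} sets up the geometry, and Section~\ref{sec:method} describes \EAS{}. The iteration analysis is in Section~\ref{sec:analysis}. Section~\ref{sec:qp} derives the data-independent bounds, and Section~\ref{sec:concl} concludes.

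\section{Monotone LCP in Homogeneous Form and the Geometry of the Central Path}
\label{sec:frame}

\subsection{The Problem and the Computational Model}

Given $E,F\in\R^{n\times n}$ and $q\in\R^n$, we seek $x,s\ge0$ with $Ex+Fs=q$ and $x^Ts=0$.

\begin{assumption}[Monotonicity]\label{ass:mono}
The matrix $[E\ F]$ has rank $n$, and $Eu+Fv=0$ implies $u^Tv\ge0$.
\end{assumption}

We work in the $(n+1)$-dimensional subspace
\[
 \V:=\{(\tau,x,s):Ex+Fs=q\tau\}\subset\R^{2n+1}.
\]
Coordinates are numbered $0,\dots,2n$, and coordinate $0$ is $\tau$. For $j\ge1$, the complementary partner of $j$ is $j'$. The two blocks of a vector $v$ are $v_x$ and $v_s$. Products and quotients of vectors are componentwise, and norms are Euclidean or spectral. Two positive quantities are \emph{within a factor $\rho$} if their ratio lies in $[1/\rho,\rho]$.

A point $z=(1,x,s)\in\V$ with $z\ge0$ is \emph{feasible}, and $\mu(z):=x^Ts/n$. Suppose that a positive feasible point exists. Then the LCP is solvable, and for each $\mu>0$ there is a unique positive feasible point $z(\mu)$ with $x(\mu)s(\mu)=\mu\one$ \cite{KMNY,TT}. These points form the central path. For $0<\gamma<1$, the wide neighborhood is
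\[
 \Nlong(\gamma):=\{z>0\text{ feasible}: x_is_i\ge\gamma\mu(z)\text{ for all }i\}.
\]

An \emph{operation} is one of $+,-,\times,/$ or a comparison. Rational input is given by numerators and denominators. An algorithm is \emph{strongly polynomial} if the number of operations is polynomial in the number of input integers and all numbers have length polynomial in the input length. Gaussian elimination has this property \cite[Section~1.4]{GLS}.

\subsection{States and Scaled Tableaux}

A \emph{state} is a pair $(z,\mu)$ with $z>0$, $z_0=1$ and $z_jz_{j'}=\mu$ for all $j\ge1$. As in log-domain methods \cite{Permenter}, $z$ need not be feasible. \EAS{} stores only $\mu$ and the squares $z_j^2$. Define
\[
 \V_z:=\{W/z:W\in\V\},\qquad
 \delta(z):=\min\{\|e\|:e_0=0,\ \one+e\in\V_z\}.
\]
At a state, Assumption~\ref{ass:mono} gives
\begin{equation}\label{eq:mono}
 v\in\V_z,\ v_0=0\quad\Longrightarrow\quad v_x^Tv_s\ge0\quad\text{and hence}\quad\|v\|\le\|v_x+v_s\|.
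\end{equation}

\begin{assumption}[Starting state]\label{ass:start}
A state $(z,\mu_0)$ with $\delta(z)\le1/20$ is given.
\end{assumption}

This assumption yields the positive feasible point $z(\one+e)$. Conversely, a positive feasible point with $\|xs/\mu_0-\one\|\le1/20$ gives the starting state $z=(1,x,\mu_0/x)$. Both assumptions are in force until Section~\ref{sec:sep}, where we construct a starting state for QP.

\begin{lemma}[Comparison with the central path]\label{lem:compare}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every feasible $z$ satisfies $z\le(n+x^Ts/\mu)\,z(\mu)$ for all $\mu>0$.
\item Every $z\in\Nlong(\gamma)$ is within a factor $2n/\gamma$ of the central point with parameter $\mu(z)$.
\item If a state $(z,\mu)$ has $\delta(z)\le1/20$, then $z$ is within a factor $2$ of $z(\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequality $(x-x(\mu))^T(s-s(\mu))\ge0$ reads $\sum_{j\ge1}z_j/z_j(\mu)\le n+x^Ts/\mu$. This gives (i). Together with $z_jz_{j'}\ge\gamma\mu$, it gives (ii).

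For (iii), write $z(\mu)/z=(1,a,1/a)$, let $e$ attain $\delta=\delta(z)$, and put $f_i:=\max\{a_i,1/a_i\}-1$. By \eqref{eq:mono}, $(a-\one-e_x)^T(1/a-\one-e_s)\ge0$. Expanding gives
\[
 \frac{\|f\|^2}{1+\|f\|}\le\sum_i\frac{f_i^2}{1+f_i}\le\sqrt2\,\delta\|f\|+\frac{\delta^2}2 .
\]
This is impossible if $\|f\|\ge1$.
\end{proof}

A \emph{basis} is a set $I$ of $n+1$ coordinates that determine the vectors of $\V$. Its \emph{tableau} $T$ is defined by $W_j=\sum_{i\in I}T_{ji}W_i$ for $j\notin I$ and $W\in\V$. For any $z>0$, the corresponding tableau of $\V_z$ is
\[
 T^z_{ji}:=T_{ji}\,z_i/z_j .
\]
The squares of its entries are rational functions of the data and of the stored numbers.

\subsection{Monomial Pieces and Elliptic Arcs}

Let $d\ge1$ be an integer and $\rho\ge1$. An interval $J\subset(0,\infty)$ is a \emph{$(d,\rho)$-piece} if there are an integer $1\le p\le2d$, exponents $a_j$ with $pa_j\in\mathbb Z\cap[-d,d]$, and constants $\kappa_j>0$ such that
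\[
 z_j(\mu)\text{ is within a factor $\rho$ of }\kappa_j\mu^{a_j}\qquad(\mu\in J,\ 0\le j\le 2n).
\]
We take $a_0=0$ and $\kappa_0=1$. Exponents in $\{0,1/2,1\}$ are covered by $d=2$.

These three exponents lead to ellipses. Let $g(t)=g^0+\sqrt t\,g^1+t\,g^2$, and substitute $t=\mu(1-\sin\alpha)/(1+\sin\alpha)$ with $0\le\alpha\le\pi/2$. Then
\begin{equation}\label{eq:homog}
 (1+\sin\alpha)\,g(t)=g(\mu)-(\mu g^2-g^0)\sin\alpha-\sqrt\mu\,g^1(1-\cos\alpha).
\end{equation}
The right-hand side has the form \eqref{eq:ellipse}, and division by its coordinate $\tau$ recovers $g(t)$ when $g_0(t)\equiv1$. Moreover, $g^0=g(\mu)-\mu g'(\mu)+2\mu^2g''(\mu)$. This is the endpoint formula of the amplified arc of \cite{YY} with amplification factor exactly $2$.

\section{Arc-Search with a Balanced Basis}
\label{sec:method}

Derivatives at an iterate determine $g^0,g^1,g^2$ only approximately, and their errors limit the length of a step. We therefore use a derivative only to guess the exponents, and we compute the arc from a basis. Throughout,
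\[
 \varepsilon:=(100n)^{-2},\qquad \sigma:=1/(40\lceil\sqrt n\,\rceil).
\]

\subsection{Balanced Bases and Centering}

A basis $I$ is \emph{balanced} at $z$ if $0\in I$ and $|T^z_{ji}|\le2$ for all $i\ne0$. If $e$ attains $\delta(z)$, then
\begin{equation}\label{eq:rowsum}
 \sum_{i\in I}T^z_{ji}(1+e_i)=1+e_j\qquad(j\notin I).
\end{equation}
Hence a balanced basis satisfies $|T^z_{j0}|\le3.15n$ whenever $\delta(z)\le1/20$. By \eqref{eq:mono} and a dimension count, the Newton system
\begin{equation}\label{eq:newton}
 v\in\V_z,\qquad v_0=h_0,\qquad v_x+v_s=\bar h
\end{equation}
has a unique solution for every $(h_0,\bar h)\in\R\times\R^n$.

\begin{lemma}[Rational subroutines]\label{lem:sub}
Let $(z,\mu)$ be a state with $\delta(z)\le1/20$. Each of the following takes $\poly(n)$ operations.
\begin{enumerate}[label=(\roman*)]
\item Find a balanced basis and its tableau $T$.
\item Solve \eqref{eq:newton} with $h_0\in\{0,1\}$ and $\bar h=2\cdot\one$ to within $\varepsilon/8$, by a vector whose entries have $O(\log 2n)$ bits.
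\item Pass to a state with the same $\mu$ and $\delta\le\varepsilon$, multiplying each $z_j^2$ by a rational number of length $O(\log^22n)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sub}.

\subsection{Rigidity and Rational Coefficients}

In this subsection and the next, $(z,\mu)$ is a state with $\delta(z)\le\varepsilon$, and $I$ is a balanced basis. A vector $h\in\R^{2n+1}$ is \emph{compatible} if
\[
 |T^z_{ji}|\le\varepsilon\qquad\text{whenever }h_i\ne h_j .
\]

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $h$ be compatible, with $h_0=0$ and $|h_i-h_j|\le2$ for all $i,j$. Then the solution of \eqref{eq:newton} with $h_0=0$ and $\bar h=h_x+h_s$ is within distance $1/100$ of $h$. In particular, if $h\in\{0,\pm1\}^{2n+1}$ and $h_x=-h_s$, then $h=0$.
\end{lemma}
\begin{proof}
Let $e$ attain $\delta(z)$, and let $\hat v\in\V_z$ have the basic coordinates $h_i(1+e_i)$. By \eqref{eq:rowsum},
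\[
 \hat v_j-h_j(1+e_j)=\sum_{i\in I}T^z_{ji}(h_i-h_j)(1+e_i)\qquad(j\notin I).
\]
Hence $\|\hat v-h\|\le2\varepsilon+2\varepsilon(1+\varepsilon)(n+1)\sqrt n\le10^{-3}$. If $v$ is the solution in the statement, then \eqref{eq:mono} gives $\|v-\hat v\|\le\sqrt2\cdot10^{-3}$. When $h_x=-h_s$ we have $v=0$, which proves the last claim.
\end{proof}

A \emph{weight vector} is a vector $w\in\{0,1,2\}^{2n+1}$ with $w_0=0$ and $w_j+w_{j'}=2$. The next lemma expresses the state through the original tableau. It removes the square roots from the arc step and keeps the numbers short.

\begin{lemma}[Rational coefficients]\label{lem:coef}
Let $w$ be a compatible weight vector. In $\poly(n)$ operations we can determine $\xi>0$ with $\xi_0=1$ and $\xi_j\xi_{j'}=1$ such that $\xi_j\mu^{w_j/2}$ is within a factor $1+\varepsilon$ of $z_j$. Here $\xi_j$ is computed if $w_j\ne1$, and $\xi_j^2$ is computed if $w_j=1$. Each computed number is a product of at most $4n+2$ factors $|T_{ji}|^{\pm1}$ and a power $(1+\varepsilon)^l$ with an integer $|l|\le\poly(n)$.
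\end{lemma}
\begin{proof}
Form a graph on the coordinates. It has a \emph{tableau edge} $ij$ if $|T^z_{ji}|>\varepsilon$, and a \emph{partner edge} $jj'$ for each pair. Call a closed walk \emph{odd} if it uses an odd number of partner edges.

Every component contains either $0$ or an odd closed walk. Otherwise, we could label it by $\pm1$ so that the labels agree across tableau edges and differ across partner edges. Extending the labels by zero would contradict Lemma~\ref{lem:rigid}.

Tableau edges preserve the weight, and partner edges change $w_j$ to $2-w_j$. A component with weights in $\{0,2\}$ therefore has no odd closed walk, so it contains $0$. A component with weight $1$ does not contain $0$, so each of its vertices lies on an odd closed walk. A search in the double cover of the graph finds such walks, and walks to $0$, with at most $4n+2$ edges.

Put $y_j:=z_j\mu^{-w_j/2}$, so that $y_0=1$ and $y_jy_{j'}=1$. Across a tableau edge, $|T_{ji}|y_i/y_j=|T^z_{ji}|\in(\varepsilon,4n]$. Thus $y_j$ is within a factor $1/\varepsilon$ of $|T_{ji}|y_i$. Multiplying along the walks gives a product $P_j$ of factors $|T_{ji}|^{\pm1}$ that is within a factor $\varepsilon^{-(4n+2)}$ of $y_j$ if $w_j\ne1$, and of $y_j^2$ if $w_j=1$.

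For each $j$ in the $x$-block, try the $\poly(n)$ relevant values of $l$ until $(1+\varepsilon)^lP_j$ is within a factor $1+\varepsilon$ of this target. The comparisons need only $y_j^2=z_j^2/\mu^{w_j}$. This defines $\xi_j$ or $\xi_j^2$, and we put $\xi_{j'}:=1/\xi_j$.
\end{proof}

\subsection{The Arc Step}

With $w$ and $\xi$ as above, put $\zeta_j(t):=\xi_jt^{w_j/2}$. Then $(\zeta(t),t)$ is a state for every $t>0$. Let $g^l\in\V$ have the basic coordinates $\xi_i$ where $w_i=l$, and $0$ elsewhere. The curve
\[
 g(t):=g^0+\sqrt t\,g^1+t\,g^2
\]
agrees with $\zeta(t)$ on $I$, and it is an ellipse in the sense of \eqref{eq:homog}.

As $t$ decreases, the entry $T^{\zeta(t)}_{ji}=T_{ji}(\xi_i/\xi_j)t^{(w_i-w_j)/2}$ grows in absolute value only if $w_j>w_i$. We stop when the first such entry reaches $2\varepsilon$, that is, at
\begin{equation}\label{eq:muplus}
 \mu^+:=\max_{i\in I,\ j\notin I,\ w_j>w_i}\left(\frac{|T_{ji}|\,\xi_i}{2\varepsilon\,\xi_j}\right)^{2/(w_j-w_i)},
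\end{equation}
where an empty maximum is $0$. If $w_j-w_i=1$, only the squares of $\xi_i$ and $\xi_j$ occur. If $w_j-w_i=2$, both numbers are available. So $\mu^+$ is computed without square roots, and so is $g^0$.

\begin{proposition}[Validity of the arc step]\label{prop:arc}
We have $\mu^+<\mu$, and $\|g(t)/\zeta(t)-\one\|\le1/500$ for all positive $t\in[\mu^+,\mu]$. If $\mu^+=0$, then $g^0$ solves the LCP. If $\mu^+>0$, then all entries of $T^{\zeta(\mu^+)}$ are at most $4n$ in absolute value, and some entry with $w_i\ne w_j$ has absolute value $2\varepsilon$.
\end{proposition}
\begin{proof}
At $t=\mu$, the entries with $w_i\ne w_j$ are at most $\varepsilon(1+\varepsilon)^2<2\varepsilon$ in absolute value. Hence $\mu^+<\mu$, and these entries are at most $2\varepsilon$ throughout $[\mu^+,\mu]$. The other entries do not depend on $t$ and are within a factor $(1+\varepsilon)^2$ of those of $T^z$. This proves the last claim.

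For $j\notin I$ we have $g_j(t)/\zeta_j(t)=\sum_iT^{\zeta(t)}_{ji}$. By \eqref{eq:rowsum}, $|\sum_iT^z_{ji}-1|\le3\sqrt n\,\varepsilon$. Since $\sum_i|T^z_{ji}|\le6n$, replacing $T^z$ by $T^{\zeta(t)}$ changes the terms with $w_i=w_j$ by at most $13n\varepsilon$ in total. It changes the other terms by at most $2\varepsilon(n+1)\le4n\varepsilon$. Therefore
$\|g(t)/\zeta(t)-\one\|\le20n^{1.5}\varepsilon\le1/500$.

In particular, $g(t)$ is feasible and $\mu(g(t))\le2t$. If $\mu^+=0$, letting $t\downarrow0$ shows that $g^0$ is a solution.
\end{proof}

\subsection{The EAS Algorithm}

\begin{algorithm}[H]
\caption{Exact Arc-Search Method (EAS)}\label{alg:eas}
\begin{algorithmic}[1]
\Require $E,F,q$ and a state $(z,\mu)$ with $\mu=\mu_0$ and $\delta(z)\le1/20$
\Loop
 \State Center the state so that $\delta(z)\le\varepsilon$, and find a balanced basis (Lemma~\ref{lem:sub})
 \State Approximate the solution $v$ of \eqref{eq:newton} with $h_0=0$ and $\bar h=2\cdot\one$
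 \State Round $v_x$ to the nearest $w_x\in\{0,1,2\}^n$, and set $w_s\gets2\cdot\one-w_x$, $w_0\gets0$
 \If{$w$ is compatible}
  \State Compute $\xi$ by Lemma~\ref{lem:coef} and $\mu^+$ by \eqref{eq:muplus}
  \State If $\mu^+=0$, \Return $g^0$; otherwise set $(z,\mu)\gets(\zeta(\mu^+),\mu^+)$
 \EndIf
 \State Multiply $\mu$ and $z_j^2$ for all $j\ge1$ by $1-\sigma$
\EndLoop
\end{algorithmic}
\end{algorithm}

Before the last update in the loop, $\delta\le1/500$ by Proposition~\ref{prop:arc}. Since $(1-\sigma)^{-1/2}\le1+\sigma$, after the update we have $\delta\le(1+\sigma)/500+\sqrt{2n}\,\sigma\le1/20$. Thus every iteration is well defined, whatever weight vector is guessed.

\section{Iteration Analysis of EAS}
\label{sec:analysis}

We first show that each piece contains only a few short windows in which the arc step can fail. We then count the iterations and compare \EAS{} with arbitrary arcs. The \emph{log-length} of an interval of values of $\mu$ is its length on the scale $\log\mu$.

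\subsection{Windows of a Monomial Piece}

\begin{lemma}[Windows]\label{lem:window}
Let $J$ be a $(d,\rho)$-piece with exponents $a$, and put $\Theta:=2d\log(10^8d^2n^7\rho^2)$. There are at most $2d(n+1)$ intervals of log-length at most $2\Theta$, called windows, such that every $\mu\in J$ outside them has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $a_j+a_{j'}=1$ for all $j\ge1$.
\item Let $z$ be within a factor $2$ of $z(\mu)$, and take any basis whose entries $|T^z_{ji}|$ are at most $4n$. Then $|T^z_{ji}|\le\varepsilon$ whenever $a_i\ne a_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
If (i) fails, then $|a_j+a_{j'}-1|\ge1/p$ for some $j$. Since $z_j(\mu)z_{j'}(\mu)=\mu$, the log-length of $J$ is at most $4p\log\rho\le2\Theta$, and we take $J$ as the only window. So assume (i).

For a subspace $\mathcal W$, define
\[
 \omega(\mathcal W):=\max\{\dist(av,\mathcal W):v\in\mathcal W,\ \|v\|\le1\}.
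\]
Rescaling the coordinates by factors in $[1/\beta,\beta]$ multiplies $\omega$ by at most $\beta^2$. Suppose that $\mathcal W$ has tableau $T$ for some basis, and put $C_{ji}:=(a_j-a_i)T_{ji}$. For $v=(y,Ty)\in\mathcal W$, the vector $av$ differs from an element of $\mathcal W$ by $(0,Cy)$. The matrix $[-T\ \ \mathrm{Id}]$ annihilates $\mathcal W$ and has norm $(1+\|T\|^2)^{1/2}$. Therefore
\begin{equation}\label{eq:omega}
 \omega(\mathcal W)\le\|C\|\le(1+\|T\|^2)\,\omega(\mathcal W).
\end{equation}

Let the columns of $G\in\R^{(2n+1)\times(n+1)}$ span $\V$, and put $\hat z_j(\theta):=\kappa_je^{\theta a_j}$. Consider
\[
 \varphi(\theta):=\max_{I\text{ basis}}\Bigl(\log|\det G_I|-\sum_{i\in I}\log\hat z_i(\theta)\Bigr).
\]
This function is convex and piecewise linear. Its slopes, multiplied by $p$, are integers of absolute value at most $d(n+1)$. So it has at most $2d(n+1)$ breakpoints. The windows consist of the $\mu$ with $\log\mu$ at distance at most $\Theta$ from a breakpoint.

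Let $\theta=\log\mu$ with $\mu\in J$ outside the windows. A basis that attains the maximum at $\theta$ attains it on $[\theta-\Theta,\theta+\Theta]$. Exchanging $i$ for $j$ changes its value at $\theta'$ by $\log|T_{ji}^{\hat z(\theta')}|$. Hence these entries are at most $1$ for all $\theta'$ in that interval. Taking $\theta'=\theta\pm\Theta$ gives
\[
 |T_{ji}^{\hat z(\theta)}|\le e^{-\Theta|a_i-a_j|}\le e^{-\Theta/p}\qquad\text{if }a_i\ne a_j .
\]
By \eqref{eq:omega}, $\omega(\V_{\hat z(\theta)})\le4nd\,e^{-\Theta/p}$.

The vector $z$ in (ii) is within a factor $2\rho$ of $\hat z(\theta)$, so $\omega(\V_z)\le16nd\rho^2e^{-\Theta/p}$. For the basis in (ii), $1+\|T^z\|^2\le65n^4$. If $a_i\ne a_j$, then \eqref{eq:omega} gives
$|T^z_{ji}|\le p\cdot65n^4\cdot16nd\rho^2e^{-\Theta/p}\le\varepsilon$.
\end{proof}

\subsection{Iteration Complexity of EAS}

\begin{theorem}[Exact termination and iteration bound]\label{thm:main}
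Let Assumptions~\ref{ass:mono} and~\ref{ass:start} hold, and let $(0,\mu_0]$ be covered by $K$ $(d,\rho)$-pieces. Then \EAS{} returns an exact solution after
\[
 O\bigl(d^2n^{1.5}K\log(2dn\rho)\bigr)
\]
iterations of $\poly(n)$ operations each. It does not need to know $d$, $\rho$ or the pieces. If the data and the stored starting state are rational with total length $L$, then all numbers in the first $\ell$ iterations have length at most $\poly(n)(L+\ell)$.
\end{theorem}
\begin{proof}
Fix a piece $J$ with exponents $a$. Each iteration decreases $\log\mu$ by at least $\sigma$. So at most $2\Theta/\sigma+1$ iterations start in any one window. The rest of $J$ consists of at most $2d(n+1)+1$ intervals, which we call gaps. We show that at most one iteration starts in each gap.

Consider an iteration that starts in a gap. After centering, Lemmas~\ref{lem:compare}(iii) and~\ref{lem:window} show that $a$ is compatible and that $a_j+a_{j'}=1$. Suppose that some exponent $b$ is not in $\{0,1/2,1\}$. Put $h_j=1$ where $a_j=b$, $h_j=-1$ where $a_j=1-b$, and $h_j=0$ elsewhere. This nonzero vector is compatible, with $h_0=0$ and $h_x=-h_s$, contrary to Lemma~\ref{lem:rigid}.

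Thus $2a$ is a weight vector. By Lemma~\ref{lem:rigid}, the rounding in Algorithm~\ref{alg:eas} gives $w=2a$, and the arc step is taken. If it does not return a solution, then Proposition~\ref{prop:arc} and Lemma~\ref{lem:compare}(iii) show that $\zeta(\mu^+)$ violates Lemma~\ref{lem:window}(ii) at $\mu^+$. So $\mu^+$ lies below the gap, which proves the claim.

Each piece therefore accounts for $O(dn\Theta/\sigma)$ iterations, and this is the stated bound. Every iteration starts in some piece, so the algorithm stops. Its output is a solution by Proposition~\ref{prop:arc}.

Finally, every tableau $T$ has entries of length $\poly(n)L$. By Lemma~\ref{lem:coef} and \eqref{eq:muplus}, the stored state after an arc step has length $\poly(n)L$, regardless of the earlier states. All other updates add $O(\log^22n)$ bits per stored number and iteration. The intermediate numbers arise from Gaussian elimination, bisection and the products described above, and they obey the same kind of bound.
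\end{proof}

\subsection{Comparison with Arbitrary Rational Arcs}

A \emph{rational arc of degree at most $d$} is a curve $r\mapsto(P_j(r)/P_0(r))_j$ on an interval where $P_0\ne0$, with real polynomials $P_j$ of degree at most $d$. Line segments have degree $1$. Homogeneous ellipses and the arcs $g$ have degree $2$. The following standard decomposition is proved in Appendix~\ref{app:cell}.

\begin{lemma}[Cells]\label{lem:cell}
Consider nonzero real polynomials whose degrees sum to at most $k\ge1$. The real line splits into $O(k^2)$ points and intervals. Each interval has a center $c$ such that, on the interval, every polynomial $P$ of the family satisfies
\[
 2^{-\deg P}\le\frac{|P(r)|}{C_P|r-c|^{k_P}}\le2^{\deg P}
\]
for a constant $C_P>0$ and an integer $0\le k_P\le\deg P$.
\end{lemma}

\begin{theorem}[Optimality among arcs]\label{thm:opt}
Let Assumptions~\ref{ass:mono} and~\ref{ass:start} hold. Suppose that $N$ rational arcs of degree at most $d$ lie in $\Nlong(\gamma)$, and that $\mu(\cdot)$ takes every value in $(0,\mu_0]$ on their union. Then \EAS{} returns an exact solution after
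\[
 O\bigl(n^{3.5}d^4\,(d^2+\log(2n/\gamma))\,N\bigr)
\]
iterations.
\end{theorem}
\begin{proof}
On one arc, $\mu=\Pi/(nP_0^2)$ with a polynomial $\Pi$ of degree at most $2d$. Apply Lemma~\ref{lem:cell} to $\Pi$ and all $P_j$. This gives $O(n^2d^2)$ cells. The values of $\mu$ on a cell form an interval $J$, and a single point is trivially a piece.

On any other cell, coordinate $j$ of the arc is within a factor $4^d$ of $C_j|r-c|^{m_j}$, and $\mu$ is within a factor $16^d$ of $C|r-c|^p$. Here $m_j$ and $p$ are integers with $|m_j|\le d$ and $|p|\le2d$.

If $p\ne0$, we eliminate $|r-c|$ and apply Lemma~\ref{lem:compare}(ii). This shows that $J$ is a $(d,\rho)$-piece with exponents $m_j/p$ and $\rho=(2n/\gamma)4^d16^{d^2}$. If $p=0$, then $\mu$ varies on $J$ by a factor of at most $256^d$. By Lemma~\ref{lem:compare}(i), $J$ is a piece with zero exponents and $\rho=2n\cdot256^d$. Theorem~\ref{thm:main} now gives the bound.
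\end{proof}

\subsection{Limits of Line Segments and of Arcs for SDP}

Degree $2$ is necessary for LCP, and no fixed degree is sufficient for SDP. The SDP below is a version of Sturm's example \cite{Sturm}. Its wide neighborhood consists of the strictly feasible primal--dual pairs $(X,S)$ with $\lambda_{\min}(XS)\ge\gamma\mu$, where $\mu=X\bullet S/(2k)$.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $0<\beta<1$, consider the LCP $s_1=x_1+\beta$, $s_2=1$. Covering the range $\mu\in[\beta^2,1]$ by line segments in $\Nlong(\gamma)$ requires $\Omega(\log(1/\beta)/\log(2/\gamma))$ segments.
\item Let $k=\lfloor\log_2d\rfloor+2$, and consider the SDP
\[
 \min u_0\quad\text{subject to}\quad S(u):=\bigoplus_{j=1}^k\begin{pmatrix}u_{j-1}&u_j\\u_j&1\end{pmatrix}\succeq O .
\]
Covering a range $\mu\in[\mu_1,\mu_0]$ by rational arcs of degree at most $d$ in its wide neighborhood requires $\Omega\bigl(\log(\mu_0/\mu_1)/(d^5+d^4\log(1/\gamma))\bigr)$ arcs.
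\end{enumerate}
\end{proposition}
\begin{proof}
Let $f$ and $h$ be positive affine functions of a point on an arc of degree at most $d$. Suppose that on part of the arc, $f$ is within a factor $\rho$ of $h^{1/\ell}$ for an integer $\ell>d$. On each of $O(d^2)$ cells, $f$ and $h$ are within a factor $4^d$ of multiples of $|r-c|^m$ and $|r-c|^p$, with integers $|m|,|p|\le d$. Either $p=0$, or $\ell m-p$ is a nonzero integer. In the second case, considering $f^\ell/h$ shows that $\log|r-c|$ varies by $O(\ell(d+\log\rho))$ on that part of the cell. In both cases, the values of $\log h$ there lie in an interval of length $O(d\ell(d+\log\rho))$.

For (i), take $f=x_1$, $h=x_2$ and $\ell=2$. By Lemma~\ref{lem:compare}(ii), $f$ and $h$ are within a factor $O(1/\gamma)$ of $\sqrt\mu$ and $\mu$ on the given range.

For (ii), take $f=u_{k-1}$, $h=\mu$ and $\ell=2^{k-1}\in(d,2d]$. For feasible $X$, we have $X\bullet S(u)=X\bullet S(0)+u_0$ for every $u$. So $\mu$ is affine, $u_0\le2k\mu$, and $f\le(2k\mu)^{1/\ell}$. The point $\bar u_j:=\mu^{2^{-j}}$ is feasible, and $X\bullet S(\bar u)\le(2k+1)\mu$. Since $X\succeq\gamma\mu S(u)^{-1}$, this gives $\gamma S(\bar u)\preceq(2k+1)S(u)$. Hence $f\ge\gamma\mu^{1/\ell}/(2k+1)$, and we may take $\rho=(2k+1)/\gamma$.
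\end{proof}

The path in (i) consists of two $(2,2)$-pieces, so the iteration count of \EAS{} on it is bounded independently of $\beta$.

\section{Data-Independent Bounds and Strongly Polynomial QP}
\label{sec:qp}

We now count pieces. Following \cite{ADLNV,DKNOV1}, we compare each coordinate of the path with its maximum over a level set, and we bound this maximum through circuits. The new feature is that some sides of the level set have size $\sqrt\mu$.

\subsection{Counting Pieces through Circuits}

A \emph{circuit} of a subspace is a nonzero vector in it with minimal support. A \emph{basic monomial} is a function $c\mu^a$ with $c\in[0,\infty]$ and $a\in\{0,1/2,1\}$. A set of positive numbers has \emph{type $(R,\Delta)$} if it is covered by $R$ intervals of the form $[v,\Delta v]$.

\begin{lemma}[Parametric boxes]\label{lem:box}
Let $\mathcal U\subset\R^\nu$ be a subspace, and fix $i$. Suppose that for each $j$, the ratios $|C_j/C_i|$ over the circuits $C$ with $C_iC_j\ne0$ have type $(R,\Delta)$. Let each $\beta_j^\pm(\mu)$ be a minimum of at most two basic monomials, let $c_*\ge0$, and suppose that
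\[
 U(\mu):=c_*+\sup\{u_i:u\in\mathcal U,\ -\beta^-(\mu)\le u\le\beta^+(\mu)\}
\]
is positive and finite. Then $U$ is within a factor $2\nu\Delta$ of a function that equals a basic monomial on each of $O(\nu R)$ intervals.
\end{lemma}
\begin{proof}
Every $u\in\mathcal U$ is a sum of at most $\nu$ circuits whose nonzero entries have the signs of those of $u$ \cite{Rock}. If $u$ lies in the box, so does each summand. Hence the supremum is within a factor $\nu$ of
\[
 \max_{C:\,C_i=1}\ \min_{j:\,C_j\ne0}\ \beta_j^{\operatorname{sign}C_j}(\mu)/|C_j| ,
\]
where an empty maximum is $0$. Round each $|C_j|$ down to the left end of its interval, and take the maximum of the result and $c_*$. The resulting function $\tilde U$ is within a factor $2\nu\Delta$ of $U$.

On logarithmic axes, $\tilde U$ is continuous and piecewise linear, and it is assembled from at most $4\nu R+1$ lines with slopes $0$, $1/2$ and $1$. Since $\tilde U$ is nondecreasing, each line of slope $0$ carries at most one maximal segment. Since $\tilde U/\mu$ is nonincreasing, the same holds for slope $1$. Two maximal segments of slope $1/2$ are never adjacent. So there are $O(\nu R)$ segments.
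\end{proof}

\begin{theorem}[A bound for all data]\label{thm:exp}
Under Assumptions~\ref{ass:mono} and~\ref{ass:start}, \EAS{} returns an exact solution after at most $2^{O(n)}$ iterations.
\end{theorem}
\begin{proof}
Let $z^*$ be a solution. On the $n$-dimensional space of vectors $u\in\V$ with $u_0=0$, write $u_x^Tu_s=\|Bu\|^2$ with a matrix $B$ that has $n$ rows. A feasible point $z=z^*+u$ satisfies
\[
 x^Ts=\sum_{j\ge1}z^*_{j'}z_j+\|Bu\|^2 .
\]
Consider the box $-z^*_j\le u_j\le n\mu/z^*_{j'}$, $|(Bu)_l|\le\sqrt{n\mu}$, where a zero denominator means no bound. It contains $z(\mu)-z^*$. Every $u$ in it gives a feasible point with $x^Ts\le2n^2\mu$. By Lemma~\ref{lem:compare}(i), $z_i^*+\sup u_i$ is within a factor $3n^2$ of $z_i(\mu)$.

The subspace $\{(u_x,u_s,Bu)\}\subset\R^{3n}$ has at most $8^n$ circuits up to scaling. Lemma~\ref{lem:box} with $R=8^n$ and $\Delta=1$ applies to each $i$. The common refinement of the intervals has $2^{O(n)}$ pieces with $d=2$ and $\rho=O(n^3)$. Now apply Theorem~\ref{thm:main}.
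\end{proof}

\subsection{Separable Convex QP}
\label{sec:sep}

Let $A\in\R^{m\times n}$ and $\Lambda=\operatorname{Diag}(\lambda)$ with $\lambda\ge0$. Consider
\begin{equation}\label{eq:qp}
 \min\ f(x):=c^Tx+\tfrac12x^T\Lambda x\qquad\text{subject to}\qquad Ax=b,\ x\ge0 .
\end{equation}
The dual slack is $s=c+\Lambda x-A^Ty$. Suppose that $A$ has full row rank, and let the columns of $Y$ be a basis of $\ker A$. Then the equations $Ax=b$ and $Y^T(s-\Lambda x)=Y^Tc$ define an LCP that satisfies Assumption~\ref{ass:mono}.

\begin{lemma}[Pieces of a separable QP]\label{lem:qp}
Suppose that this LCP has a positive feasible point, and that the circuit ratios of $\ker A$ have type $(R,\Delta)$ for every pair of coordinates. Then $(0,\infty)$ is covered by $O(n^2R)$ pieces with $d=2$ and $\rho=O(n^3\Delta)$, for all $b$, $c$ and $\lambda$.
\end{lemma}
\begin{proof}
Let $(x^*,s^*)$ be a solution, and put $f^*=f(x^*)$. For every feasible $x=x^*+u$,
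\[
 f(x)-f^*=s^{*T}x+\tfrac12u^T\Lambda u,\qquad
 f(x)-f(x(\mu))\ge s(\mu)^Tx-n\mu .
\]
The second relation, which is convexity, gives $f(x(\mu))-f^*\le n\mu$. It also gives $x\le(n+(f(x)-f^*)/\mu)\,x(\mu)$.

Consider the vectors $u\in\ker A$ with $-x^*_j\le u_j\le2n\mu/s^*_j$ and $|u_j|\le\sqrt{2n\mu/\lambda_j}$. They include $x(\mu)-x^*$, and each of them satisfies $f(x^*+u)-f^*\le3n^2\mu$. Thus $x^*_i+\sup u_i$ is within a factor $4n^2$ of $x_i(\mu)$. Apply Lemma~\ref{lem:box} to each $i$, take the common refinement, and use $s_i(\mu)=\mu/x_i(\mu)$.
\end{proof}

By \emph{solving} \eqref{eq:qp} we mean finding an optimal solution with multipliers, or correctly reporting infeasibility or unboundedness.

\begin{theorem}[QP with few magnitudes of minors]\label{thm:minors}
Let \eqref{eq:qp} have rational data. Suppose that the absolute values of the nonzero minors of $A$, together with $1$, have type $(R,\Delta)$. Then \eqref{eq:qp} is solved by $\poly(m,n)$ preparatory operations and at most two runs of \EAS{}, each with
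\[
 O\bigl((m+n)^{3.5}R^2\log((m+n)\Delta)\bigr)
\]
iterations. All numbers have length polynomial in the input length and this iteration count.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the product of $(1+|\text{numerator}|)\cdot\text{denominator}$ over all input numbers, and put $M_*:=1+((m+n)\Gamma)^{m+n}$. Suppose that \eqref{eq:qp} is solvable. Fix the complementarity pattern of an optimal pair, and take a basic solution of the resulting linear system. By Cramer's rule, there is an optimal pair with $\|x^*\|_\infty,\|y^*\|_\infty<M_*$.

We apply \EAS{} to the big-$M$ problem
\[
 \min\ f(x)+M_*\one^T(p+\bar p)\quad\text{subject to}\quad
 Ax+p-\bar p=b,\quad x+\bar x=M_*\one,\quad x,\bar x,p,\bar p\ge0 .
\]
Its matrix has full row rank. With multipliers $y$ and $\bar y$, the dual slacks of $x,\bar x,p,\bar p$ are
\[
 c+\Lambda x-A^Ty-\bar y,\qquad-\bar y,\qquad M_*\one-y,\qquad M_*\one+y .
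\]

For the starting state, put $x=\bar x=(M_*/2)\one$,
\[
 \mu_0:=100M_*\bigl(1+\|c+\Lambda x\|_1+\|b-Ax\|_1\bigr),
\]
and $p=\bar p=(\mu_0/M_*)\one$. Each partner coordinate is $\mu_0$ divided by the primal one. To obtain a feasible point, take $y=0$ and $\bar y=-(2\mu_0/M_*)\one$, and add $b-Ax$ to $p$. This changes only $p$ and the slack of $x$, and it shows that $\delta\le1/100$.

The circuits of the auxiliary kernel are those of $\ker[A\ \ \mathrm{Id}\ \ {-\mathrm{Id}}]$, extended by $\bar x=-x$. By Cramer's rule, each can be scaled so that its nonzero entries are, up to sign, minors of $A$ or $1$. The circuit ratios therefore have type $(R^2,\Delta^2)$. Lemma~\ref{lem:qp} and Theorem~\ref{thm:main} give the iteration count and the length bound.

If the output has $p=\bar p=0$ and $\bar y=0$, then $(x,y)$ is optimal for \eqref{eq:qp}. Conversely, suppose that \eqref{eq:qp} is solvable. The pair $(x^*,y^*)$ gives an auxiliary solution in which $\bar x$ and the slacks of $p$ and $\bar p$ are positive. Any two solutions $(x^1,s^1)$ and $(x^2,s^2)$ of a monotone LCP satisfy
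\[
 0\le(x^1-x^2)^T(s^1-s^2)=-(x^1)^Ts^2-(x^2)^Ts^1,
\]
so both products vanish. Hence the output has $p=\bar p=0$ and $\bar y=0$.

If this test fails, then \eqref{eq:qp} is infeasible or unbounded, because a feasible bounded QP attains its minimum. A second run with $f=0$ distinguishes the two cases.
\end{proof}

\subsection{Constraint Matrices with Few Distinct Entries}

The next lemma is a variant of arguments of Frank and Tardos \cite{FT} and of Goemans (see \cite{Radzik}).

\begin{lemma}[Magnitudes of integer combinations]\label{lem:magn}
Let $\beta\in\R^r$ and $H\ge1$. The nonzero numbers $|h^T\beta|$ with $h\in\mathbb Z^r$ and $\|h\|_\infty\le H$ have type $(r,(rH)^r)$.
\end{lemma}
\begin{proof}
Choose admissible vectors $h_1,\dots,h_r$ successively, so that $h_j$ minimizes $|h^T\beta|$ outside the span of $h_1,\dots,h_{j-1}$. The values $v_j:=|h_j^T\beta|$ are nondecreasing. Given an admissible $h\ne0$, let $j$ be the least index with $h\in\operatorname{span}(h_1,\dots,h_j)$. Then $|h^T\beta|\ge v_j$. By Cramer's rule, the coefficients of $h$ in $h_1,\dots,h_j$ are at most $r!H^r$ in absolute value. Hence $|h^T\beta|\le r\cdot r!\,H^rv_j\le(rH)^rv_j$.
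\end{proof}

\begin{theorem}[Strong polynomiality]\label{thm:param}
Let \eqref{eq:qp} have rational data. Suppose that the entries of $A$ are values at one point $t\in\R^k$ of integer polynomials of degree at most $D$, each with absolute coefficient sum at most $H$, where $H\ge1$. Put $r:=\binom{mD+k}{k}$. Then \eqref{eq:qp} is solved in
\[
 (m+n)^{O(1)}\,r^3\log(2rH)
\]
operations, on numbers whose length is polynomial in the input length and this count. The count does not depend on $t$, $b$, $c$ or $\lambda$, and the algorithm need not know the representation.

In particular, if $A$ has at most $k$ distinct entries, then $(m+n)^{3k+O(1)}$ operations suffice, and the algorithm is strongly polynomial for every fixed $k$.
\end{theorem}
\begin{proof}
There are $r$ monomials in $t$ of degree at most $mD$. Every minor of $A$, and the number $1$, is an integer combination of them with coefficients at most $m!H^m$ in absolute value. By Lemma~\ref{lem:magn}, Theorem~\ref{thm:minors} applies with $R=r$ and $\log\Delta=r\log(r\,m!\,H^m)$. For the last claim, let $t$ list the distinct entries and take $D=H=1$, so that $r\le(m+1)^k$.
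\end{proof}

The case $k=0$ gives a count that is polynomial in the encoding length of an integer matrix $A$, as in \cite{Tardos,CLM}. The following problems have matrices whose entries may be arbitrarily long.

\begin{corollary}\label{cor:appl}
With rational data, the following problems are solvable in strongly polynomial time.
\begin{enumerate}[label=(\roman*)]
\item The monotone LCP $s=Mx+q$, for arbitrary $q$, when $M$ has a bounded number of distinct entries.
\item The control problem of minimizing $\sum_t(Cx_t+C'u_t-r_t)^T\Lambda_t(Cx_t+C'u_t-r_t)$ subject to $x_{t+1}=\Phi x_t+\Psi u_t$ and $Gx_t+G'u_t\le h_t$, with $x_0$ given. The matrices $\Phi,\Psi,C,C',G,G'$ are arbitrary, time-invariant and of bounded size. The horizon, the vectors $r_t,h_t$ and the nonnegative diagonal weights $\Lambda_t$ are arbitrary.
\item Markov decision problems with arbitrary rewards and an arbitrary common discount factor in $(0,1)$, when the transition probabilities have length polynomial in the number of state--action pairs.
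\end{enumerate}
\end{corollary}
\begin{proof}
Write each free variable as $v=v^+-v^-$ with $v^\pm\ge0$. A term $\lambda v^2$ can be replaced by $\lambda((v^+)^2+(v^-)^2)$ without changing the optimum.

For (i), minimize $x^TMx+q^Tx$ over the feasible set. The LCP is solvable exactly when the minimum is $0$. By Jacobi's form of the $LDL^T$ factorization, after a symmetric permutation, $x^T(M+M^T)x$ is a positive combination of squares of linear forms whose coefficients are minors of $M+M^T$. Introduce a variable for each form. Theorem~\ref{thm:param} then applies with $D=n$ and $H=2^nn!$.

For (ii), introduce variables for the residuals and the slacks. The entries of the constraint matrix are then $0$, $\pm1$ and, up to sign, entries of the six matrices.

For (iii), take the standard LP formulation and clear the denominators of the probabilities. Its entries are then integer polynomials of degree one in the discount factor, with $\log H$ polynomially bounded.
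\end{proof}

\section{Conclusion}
\label{sec:concl}

We introduced \EAS{}, an arc-search method that solves a monotone LCP exactly from a point near its central path. Its long steps are ellipses in homogeneous coordinates, and its iteration count is within a factor polynomial in $n$, $d$ and $\log(2/\gamma)$ of the number of rational arcs of degree $d$ needed in the wide neighborhood. Line segments cannot give such a result for LCP, and no fixed degree can give exact termination for SDP within that neighborhood. For rational data, the method yields a strongly polynomial algorithm for separable convex QP whose constraint matrix has a bounded number of distinct entries.

The results are theoretical, and we have made no attempt to optimize the exponents. It remains open whether the factor $(m+n)^{3k}$ in Theorem~\ref{thm:param} can be replaced by a function of $k$ alone. It would also be useful to know whether the weight vector of \EAS{} is a good practical guide for choosing the amplification factor of \cite{YY}.

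\appendix
\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

For (i), we use local improvement of the volume, as in \cite{Knuth}. Bases containing $0$ are the complements of column bases of $[E\ F]\operatorname{Diag}(z_1,\dots,z_{2n})$. Perform Gaussian elimination on this matrix, pivoting in each row on an entry of largest absolute value. Back substitution shows that the resulting basis has $|T^z_{ji}|\le2^n$ for $i\ne0$. The absolute determinant of any other column basis is therefore at most $n!\,2^{n^2}$ times the current one. While some $|T^z_{ji}|>2$ with $i\ne0$, exchange $i$ and $j$. Each exchange more than doubles the absolute determinant, so there are $O(n^2)$ exchanges. All eliminations are performed on the unscaled data, and all comparisons are made between squares.

For (ii), put $\mathcal Lv:=(v_0,v_x+v_s)$, and let $e$ attain $\delta(z)$. Applying \eqref{eq:mono} to $v-v_0(\one+e)$ gives $\|v\|\le5\sqrt n\,\|\mathcal Lv\|$ for $v\in\V_z$. Let $G$ be the matrix that maps basic coordinates to vectors of $\V_z$. Its rows are unit vectors and the rows of $T^z$. Then $\|G\|=O(n^2)$ and $\|(\mathcal LG)^{-1}\|\le5\sqrt n$. By the standard perturbation bound for linear systems, it suffices to know the entries of $T^z$ to an absolute error $1/\poly(n)$. These entries are at most $4n$ in absolute value, and their signs and squares are known. Bisection therefore approximates them in $O(\log2n)$ steps each. We solve the approximate system and round its solution, again by bisection.

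For (iii), write the solution of \eqref{eq:newton} with $h_0=1$ and $\bar h=2\cdot\one$ as $v=(1,\one+u,\one-u)$. By \eqref{eq:mono}, $\|v-\one-e\|\le\sqrt2\,\delta$, so $\|u\|\le2\delta$. Take $\tilde u$ from (ii) with $\|\tilde u-u\|\le\varepsilon/8$, and replace $(x,s)$ by $(x(\one+\tilde u),\,s/(\one+\tilde u))$. The point $zv\in\V$ has the relative errors $(u-\tilde u)/(\one+\tilde u)$ and $\tilde u-u-u\tilde u$ with respect to the new state. Hence
\[
 \delta_{\rm new}\le4\delta^2+3\varepsilon/8\le\delta/5+3\varepsilon/8 .
\]
After $\lceil\log_5(1/\varepsilon)\rceil$ such steps, $\delta\le\varepsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:cell}}\label{app:cell}

Let $\mathcal R$ consist of $0$ and all complex roots of the polynomials. For real $r$, let $c$ be a nearest point to $r$ among the real parts of the elements of $\mathcal R$. For every $\varrho\in\mathcal R$, we have $|r-c|\le|r-\varrho|$ and therefore $|\varrho-c|\le2|r-\varrho|$. Together with the triangle inequality, this shows that $|r-\varrho|$ is within a factor $2$ of $\max\{|r-c|,|\varrho-c|\}$.

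Partition the line according to $c$, the sign of $r-c$, and the set of $\varrho$ with $|\varrho-c|\le|r-c|$. This gives $O(k^2)$ points and intervals. On each interval, multiplying the estimates over the roots of $P$ proves the claim. \qed

\end{document}
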